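\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib,enumitem,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cond}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\hat f}
\newcommand{\init}{\mathcal{E}_{\rm init}}
\newcommand{\Rmax}{R_{\max}}

\title{A Short Proof of the Asymptotic Instance-Dependent\\ Regret Bound for Interactive Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
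\maketitle

\begin{abstract}
For interactive decision making with finitely many decisions, Dong and Ma showed that their Test-to-Commit algorithm has regret at most $(\C(f)+o(1))\ln n$ on every instance $f$, where $\C(f)$ is the value of a Graves--Lai type program. We give a short, self-contained proof that treats finite and infinite hypothesis classes together. The key step is to measure information by a single power divergence, which is H\"older continuous in both arguments. One Chernoff bound then analyzes both the estimator and the test. The proof also isolates a sensitivity of the theorem: if its main condition is imposed only in the range verified for reinforcement learning, the bound can fail. Changing one line of the algorithm restores the bound in this generality and makes one of the three original conditions unnecessary.
\end{abstract}

\section{Introduction}

A good bandit or reinforcement learning (RL) algorithm should pay less on an easy instance than on a hard one. Since \citet{lai} and \citet{graves}, the difficulty of an instance $f$ has been measured by the price of the cheapest experiment that rules out the instances with another optimal decision. \citet{dong} study a version $\C(f)$ of this price in a model that includes structured bandits and episodic RL. Their algorithm, Test-to-Commit (T2C), estimates the instance, runs the cheapest experiment for the estimate, and commits if a likelihood ratio test succeeds. Their main theorem bounds its regret by $(\C(f)+o(1))\ln n$ (Theorem~5.2 there, and Theorem~3.3 for finite classes).

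The analysis is much longer than the algorithm, because the Kullback--Leibler (KL) divergence is discontinuous. One must perturb its first argument to pass from the estimate to the truth, and its second to pass to a finite cover. The original proof uses four perturbation lemmas for truncated R\'enyi divergences (Lemmas~G.2--G.5). These are combined with a covering argument for superlevel sets of the KL divergence (Lemma~F.1), whose parameters are tuned separately for estimation and for testing (Lemmas~C.1 and~C.2).

In this paper, we give a proof that avoids this machinery. It rests on three observations.
\begin{enumerate}
\item Replacing $-\ln x$ by $(1-x^\lambda)/\lambda$ in the KL divergence gives a divergence $T$ that is H\"older continuous everywhere. Each perturbation is then one application of H\"older's inequality. The single choice $\lambda=(\ln n)^{-1/8}$ serves the whole proof.
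\item With high probability, the log-likelihood ratio of the truth against \emph{every} instance is at least the accumulated divergence $T$ minus $\sqrt{\ln n}$. This inequality has no parameters to tune. It gives both the accuracy of the estimate and the power of the test.
\item The effect of using the estimate in the numerator of the test is controlled by a first moment. No pointwise bound on a density ratio is needed for it.
\end{enumerate}
We obtain both theorems of Dong and Ma as printed, for the same algorithm (Corollary~\ref{cor:dm}). We also show that planning the experiment with $T$ gives the bound under weaker hypotheses (Theorem~\ref{thm:main}), under which planning with KL can fail (Proposition~\ref{prop:counter}).

\subsection{Additional Related Works}

\paragraph{Instance-dependent regret.}
The closest later work is \citet{wagenmaker}. They prove stronger, non-asymptotic guarantees for a different algorithm, with a longer analysis that assumes sub-Gaussian log-likelihood ratios. \citet{ramdas} characterizes when the classical constant is attainable in unstructured bandits, and \citet{degenne} determine the optimal constant for identification. These two papers use e-values and address problems other than regret in structured classes. We know of no earlier simplification of the analysis of T2C.

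\paragraph{Origin of the tools.}
The algorithm and the decomposition of its regret are due to \citet{dong}, who build on \citet{lattimore}. Their proof also uses H\"older's inequality, one-sided covers, and a case distinction like the one in our Lemma~\ref{lem:pad}. Up to normalization, $T$ is the power divergence of \citet{cressie}, also known as the Tsallis divergence. Lemma~\ref{lem:llr} is an elementary variant of the likelihood ratio inequalities of \citet{wong} and \citet{zhang}, the latter of whom works with this divergence. Our contribution is to run the entire regret analysis through it.

\section{Setup and Notations}

\paragraph{Interactive decision making problems.}
Let $\Pi$ be a finite set of decisions. An instance $f$ assigns to each $\pi\in\Pi$ a probability density $f[\pi]$ with respect to a base measure on the observation space. The learner knows the horizon $n$ and a class $\F$ containing the true instance $\fs$. In round $t$ it chooses $\pi_t$, observes $o_t\sim\fs[\pi_t]$, and earns $R(o_t)$. The function $R$ is known, and lies in $[0,\Rmax]$ almost surely under every $f[\pi]$.

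Each $f\in\F$ has a unique decision $\pi^\star(f)$ of largest mean reward. Let $\Delta(f,\pi)$ be the mean reward lost by playing $\pi$ instead. The regret is $\reg_{f,n}=\E_f\sum_{t\le n}\Delta(f,\pi_t)$.

\paragraph{The complexity measure.}
Let $\Lambda(f)=\{g\in\F:\pi^\star(g)\ne\pi^\star(f)\}$. For a divergence $D$, write $D^\pi(f\|g)=D(f[\pi]\|g[\pi])$. With the convention $0\cdot\infty=0$, call $w\in[0,\infty)^\Pi$ \emph{$D$-feasible for $f$} if
\[
\sum_\pi w_\pi D^\pi(f\|g)\ge1\qquad\text{for all }g\in\Lambda(f).
\]
Put $\cost_f(w)=\sum_\pi w_\pi\Delta(f,\pi)$ and
\[
\C(f)=\inf\{\cost_f(w): w\text{ is $\KL$-feasible for }f\}.
\]
Dong and Ma add a constraint $\|w\|_\infty\le B$ and let $B\to\infty$, which gives the same number.

\paragraph{Additional notations.}
Throughout, $n$ is sufficiently large and
\[
L=\ln n,\qquad \delta=(\ln L)^{-1/4},\qquad \lambda=L^{-1/8},\qquad w^+_\pi=(1+\delta)w_\pi+\delta.
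\]
The R\'enyi divergence of order $1-s\in(0,1)$ and the power divergence are
\[
D_{1-s}(p\|q)=-\frac1s\ln\int p^{1-s}q^s,\qquad
T(p\|q)=\frac1\lambda\Big(1-\int p^{1-\lambda}q^\lambda\Big).
\]
In $T$ we allow any nonnegative integrable $q$. For a sample $(\pi_i,o_i)_{i\le m}$, the log-likelihood ratio is
\[
S(f,g)=\sum_{i=1}^m\ln\frac{f[\pi_i](o_i)}{g[\pi_i](o_i)}.
\]

\section{Main Results}

We first recall the three conditions of \citet{dong}.

\begin{cond}\label{c1}
There are constants $c_1,c_2,c_3>0$ and a function $\iota:\F\to(0,\infty)$ such that, for all $\alpha>0$, $\epsilon\in(0,1)$, $f,g\in\F$ and $\pi\in\Pi$,
\[
D^\pi_{1-s}(f\|g)\ge\min\{\KL^\pi(f\|g)-\epsilon,\ \alpha\}
\]
whenever $s\in(0,1)$ and $s\le\epsilon^{c_1}\min\{1/\alpha,c_2\}^{c_3}\iota(f)$.
\end{cond}

\begin{cond}\label{c2}
The base measure has finite total mass $V$. In the distance $\sup_{\pi,o}|f[\pi](o)-g[\pi](o)|$, the class $\F$ has $\eta$-covers of log-cardinality $O(\ln(1/\eta))$ as $\eta\to0$.
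\end{cond}

\begin{cond}\label{c3}
There are $c_{\min},c_4,c_5>0$, possibly depending on $\fs$, such that each $\fs[\pi]$ exceeds $c_{\min}$ on its support, and $\|\fs[\pi]-f[\pi]\|_\infty\le c_4\KL^\pi(\fs\|f)^{c_5}$ whenever $f\in\F$ and $\KL^\pi(\fs\|f)\le1$.
\end{cond}

Dong and Ma state Condition~\ref{c1} for all $\epsilon>0$, and verify it for tabular RL for $\epsilon\in(0,1)$ (their Lemma~D.1). We have adopted the weaker form.

Alg.~\ref{alg} takes as a parameter the divergence $D$ used to plan the experiment. With $D=\KL$ it is exactly T2C. As in the original, the optimizers are chosen measurably. If they are not attained, our proof allows an error of $1$ in the log-likelihood and of $\delta$ in the cost.

\begin{algorithm}[ht]
\caption{Test-to-Commit with planning divergence $D$}\label{alg}
\begin{description}[leftmargin=1.5em]
\item[Step 1: Initialization.] Take $\lceil L/\ln L\rceil$ observations from each decision. Let $\fh\in\F$ maximize their likelihood.
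\item[Step 2: Identification.] Let $\hat w$ minimize $\cost_{\fh}$ over the vectors in $[0,1/\delta]^\Pi$ that are $D$-feasible for $\fh$, with $\hat w=0$ if there are none. Take $\lceil\hat w^+_\pi L\rceil$ new observations from each $\pi$. \emph{Accept} if, on this new sample, $S(\fh,g)\ge L$ for all $g\in\Lambda(\fh)$.
\item[Step 3: Exploitation.] After acceptance, play $\pi^\star(\fh)$ until the end. Otherwise start UCB on the arms $\Pi$.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{c1} holds, and that $\F$ is finite or satisfies Condition~\ref{c2}. Then Alg.~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\frac{\reg_{\fs,n}}{\ln n}\le\C(\fs)
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $D=T$;
\item $D=\KL$ and $\Pr(\iota(\fh)\ge\delta)\to1$, as happens when $\inf_{\F}\iota>0$;
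\item $D=\KL$, Condition~\ref{c3} holds, and $\Pr(\fh[\pi]\ll\fs[\pi]\text{ for all }\pi)\to1$.
\end{enumerate}
\end{theorem}

Here $\ll$ denotes absolute continuity. The last two cases contain the original results.

\begin{corollary}[Theorems 3.3 and 5.2 of \citealp{dong}]\label{cor:dm}
Suppose that Condition~\ref{c1} holds for all $\epsilon>0$, and that $\F$ is finite or satisfies Conditions~\ref{c2} and~\ref{c3}. Then T2C satisfies Eq.~\eqref{eq:main}.
\end{corollary}

The proofs use one outside result: on any fixed finite-armed bandit with rewards in $[0,\Rmax]$, UCB has expected regret $O(\ln n)$ \citep[Theorem~1]{auer}. The lower bound of Dong and Ma is a separate statement that we do not use; see Appendix~\ref{app:lower}.

\section{Proofs of the Main Results}

Section~\ref{sec:tools} proves three tools, and Section~\ref{sec:proof} applies them to the three steps of the algorithm. We assume the hypotheses of Theorem~\ref{thm:main} throughout.

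Call a deterministic sequence \emph{negligible} if it is $O(\delta^j)$ for every $j$. Examples are $e^{-1/\delta}$ and $L^{-c}$ for $c>0$. Negligibility is preserved by sums, positive powers, and division by $\delta$. We write $\nu$ for a positive negligible sequence that may change from line to line. Neither $\nu$ nor the meaning of ``large $n$'' ever depends on $\pi$, $g$, or the data. For $a,b\in[0,\infty]$, write
\[
a\preceq b\qquad\text{if}\qquad\min\{a,2/\delta\}\le b+\nu.
\]
This relation is transitive.

\subsection{The Power Divergence}\label{sec:tools}

The first lemma says that $T$ is continuous and approximates the KL divergence.

\begin{lemma}\label{lem:T}
Let $p,p',q$ be probability densities and let $u\ge0$ be integrable.
\begin{enumerate}[label=(\alph*)]
\item $\frac14\|p-q\|_1^2\le T(p\|q)\le\KL(p\|q)$.
\item $|T(p\|q)-T(p'\|q)|\le\|p-p'\|_1^{1-\lambda}/\lambda$ and $|T(p\|q)-T(p\|u)|\le\|q-u\|_1^{\lambda}/\lambda$.
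\item $\KL^\pi(f\|g)\preceq T^\pi(f\|g)$, uniformly over $\pi$ and $f,g\in\F$ with $\iota(f)\ge\delta$. For large $n$ this includes $f=\fs$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x\ge0$ the function $s\mapsto(1-x^s)/s$ is non-increasing, so $2(1-\sqrt x)\le(1-x^\lambda)/\lambda\le-\ln x$. Put $x=q/p$ and integrate against $p$. The left side becomes $\int(\sqrt p-\sqrt q)^2$, which is at least $\frac14\|p-q\|_1^2$ by Cauchy--Schwarz.

(b) Use $|x^s-y^s|\le|x-y|^s$ for $s\in(0,1)$, followed by H\"older's inequality.

(c) Take $\alpha=2/\delta$ and $\epsilon=e^{-1/\delta}$. For large $n$ we have $\lambda=e^{-1/(8\delta^4)}\le e^{-c_1/\delta}(\delta/2)^{c_3}\delta$. So Condition~\ref{c1} gives $D^\pi_{1-\lambda}(f\|g)\ge x$, where $x$ is the positive part of $\min\{\KL^\pi(f\|g),\alpha\}-\epsilon$. Hence
\[
T^\pi(f\|g)\ge\frac{1-e^{-\lambda x}}{\lambda}\ge x-\frac{\lambda\alpha^2}{2},
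\]
and both $\epsilon$ and $\lambda\alpha^2$ are negligible.
\end{proof}

The next lemma is the only concentration inequality we prove, and the only use of Condition~\ref{c2}.

\begin{lemma}\label{lem:llr}
Fix decisions $\pi_1,\dots,\pi_m$ with $m\le L^2$, and draw $o_i\sim\fs[\pi_i]$ independently. For $n$ beyond a threshold that does not depend on these decisions, with probability at least $1-1/L$,
\[
S(\fs,g)\ge\sum_{i=1}^mT^{\pi_i}(\fs\|g)-\sqrt L\qquad\text{for all }g\in\F.
\]
\end{lemma}

\begin{proof}
Let $\eta=L^{-3/\lambda}$. There is a set $U$ with $\ln|U|=O(L^{1/8}\ln L)$ such that each $g\in\F$ has a $u\in U$ with $g[\pi]\le u[\pi]$ and $\|u[\pi]-g[\pi]\|_1\le\eta$ for all $\pi$. Indeed, if $\F$ is finite, take $U=\F$. Otherwise add the constant $\eta/(2V)$ to each member of an $\eta/(2V)$-cover.

For $u\in U$, independence gives
\[
\E e^{-\lambda S(\fs,u)}=\prod_i\big(1-\lambda T^{\pi_i}(\fs\|u)\big)\le\exp\Big(-\lambda\sum_iT^{\pi_i}(\fs\|u)\Big).
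\]
By Markov's inequality, $S(\fs,u)\ge\sum_iT^{\pi_i}(\fs\|u)-\sqrt L/2$ for all $u\in U$, except with probability at most $|U|e^{-L^{3/8}/2}\le1/L$. Replacing $u$ by a corresponding $g$ can only increase the left side. By Lemma~\ref{lem:T}(b), it changes the right side by at most $m\eta^\lambda/\lambda\le1$.
\end{proof}

Finally, the passage from $w$ to $w^+$ absorbs the error hidden in $\preceq$.

\begin{lemma}\label{lem:pad}
Let $w\in[0,1/\delta]^\Pi$. If $\sum_\pi w_\pi a_\pi\ge1$ and $a_\pi\preceq b_\pi$ for all $\pi$, then $\sum_\pi w^+_\pi b_\pi\ge1+\delta/2$ for large $n$.
\end{lemma}

\begin{proof}
If some $a_\pi\ge2/\delta$, that coordinate alone contributes at least $\delta(2/\delta-\nu)=2-\delta\nu$. Otherwise $b_\pi\ge a_\pi-\nu$ for all $\pi$, and the sum is at least $(1+\delta)(1-|\Pi|\nu/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

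Fix a vector $w$, independent of $n$, that is $\KL$-feasible for $\fs$. By the definition of $\C(\fs)$, it suffices to bound the regret by $(\cost_{\fs}(w)+o(1))L$. Steps 1 and 2 always take $O(L/\delta)$ rounds. So Lemma~\ref{lem:llr} applies to Step 1, and to Step 2 conditionally on Step 1.

\paragraph{Step 1: Initialization.}
We show that $\fh$ and $\fs$ lead to nearly the same planning problem. The three cases of the theorem differ only in item (c) below.

\begin{lemma}\label{lem:init}
There are events $\init'\subseteq\init$ determined by Step 1, with $\Pr(\init)\ge1-1/L$ and $\Pr(\init')\to1$, such that for all $\pi\in\Pi$ and $g\in\F$:
\begin{enumerate}[label=(\alph*)]
\item on $\init$, we have $\KL^\pi(\fs\|\fh)\le\nu$, $|\Delta(\fh,\pi)-\Delta(\fs,\pi)|\le\nu$, and $\pi^\star(\fh)=\pi^\star(\fs)$;
\item on $\init$, we have $\KL^\pi(\fs\|g)\preceq D^\pi(\fh\|g)$;
\item on $\init'$, we have $D^\pi(\fh\|g)\preceq T^\pi(\fs\|g)$.
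\end{enumerate}
\end{lemma}

\begin{proof}
Let $\init$ be the event of Lemma~\ref{lem:llr} for the first sample. The choice of $\fh$ gives $S(\fs,\fh)\le1$. Hence, on $\init$,
\[
\sum_\pi T^\pi(\fs\|\fh)\le\frac{(\sqrt L+1)\ln L}{L}\le L^{-2/5}.
\]
By Lemma~\ref{lem:T}(c) and (a), $\KL^\pi(\fs\|\fh)\le\nu$ and $\|\fs[\pi]-\fh[\pi]\|_1\le2L^{-1/5}$. Since rewards are bounded and $\pi^\star(\fs)$ is unique, item (a) follows. Moreover, Lemma~\ref{lem:T}(b) gives
\begin{equation}\label{eq:close}
|T^\pi(\fh\|g)-T^\pi(\fs\|g)|\le2L^{1/8-(1-\lambda)/5}\le\nu.
\end{equation}
Thus $\KL^\pi(\fs\|g)\preceq T^\pi(\fs\|g)\preceq T^\pi(\fh\|g)\le D^\pi(\fh\|g)$, which is item (b). It remains to prove item (c).

\emph{Case (i).} Take $\init'=\init$ and use Eq.~\eqref{eq:close}.

\emph{Case (ii).} Intersect $\init$ with $\{\iota(\fh)\ge\delta\}$. Then $\KL^\pi(\fh\|g)\preceq T^\pi(\fh\|g)\preceq T^\pi(\fs\|g)$.

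\emph{Case (iii).} Intersect $\init$ with $\{\fh[\pi]\ll\fs[\pi]\text{ for all }\pi\}$. Condition~\ref{c3} and item (a) give $\fh[\pi]\le(1+t)\fs[\pi]$ almost everywhere, for a negligible $t>0$. So $\fs[\pi]=(1-t)\fh[\pi]+th$ for some probability density $h$. Split the integral defining $\KL^\pi(\fs\|g)$ accordingly, and inside each logarithm bound $\fs[\pi]$ below by the corresponding summand:
\[
\KL^\pi(\fs\|g)\ge(1-t)\big(\KL^\pi(\fh\|g)+\ln(1-t)\big)+t\big(\KL(h\|g[\pi])+\ln t\big)\ge(1-t)\KL^\pi(\fh\|g)-2\sqrt t.
\]
Since $2t/\delta+2\sqrt t$ is negligible, $\KL^\pi(\fh\|g)\preceq\KL^\pi(\fs\|g)\preceq T^\pi(\fs\|g)$.
\end{proof}

\paragraph{Step 2: Identification.}
Item (b) above will show that the experiment is cheap, and item (c) that it is informative.

\begin{lemma}\label{lem:ident}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item The probability of accepting with $\pi^\star(\fh)\ne\pi^\star(\fs)$ is at most $1/n$.
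\item The expected regret of Step 2 is at most $(\cost_{\fs}(w)+o(1))L$.
\item The probability of accepting tends to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=S(\fs,\fh)$ on the second sample, and let $\E_1$ and $\Pr_1$ be conditional on Step 1. Since each $\fh[\pi]$ is a density, $\E_1e^{-Z}\le1$.

(a) If $\fs\in\Lambda(\fh)$, acceptance requires $e^{-Z}\ge n$. Apply Markov's inequality.

(b) On $\init$ we have $\Lambda(\fh)=\Lambda(\fs)$, so Lemmas~\ref{lem:init}(b) and~\ref{lem:pad} show that $w^+$ is $D$-feasible for $\fh$. It also lies in $[0,1/\delta]^\Pi$ for large $n$. Hence $\hat w$ is $D$-feasible for $\fh$, and $\cost_{\fh}(\hat w)\le\cost_{\fh}(w^+)+\delta$. On this cube, $\cost_{\fh}$ and $\cost_{\fs}$ differ by at most $|\Pi|\nu/\delta$. Therefore $\cost_{\fs}(\hat w)\le\cost_{\fs}(w)+o(1)$, and the same bound follows for $\hat w^+$. Rounding adds $O(1)$ to the regret. The complement of $\init$ adds $O(L/\delta)/L=o(L)$ in expectation.

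(c) Work on $\init'$. As $\hat w$ is $D$-feasible for $\fh$, Lemmas~\ref{lem:init}(c) and~\ref{lem:pad} give $\sum_\pi\hat w^+_\pi T^\pi(\fs\|g)\ge1+\delta/2$ for all $g\in\Lambda(\fh)$. By Lemma~\ref{lem:llr}, with conditional probability at least $1-1/L$,
\begin{equation}\label{eq:accept}
S(\fh,g)=S(\fs,g)-Z\ge L+\delta L/2-\sqrt L-Z\qquad\text{for all }g\in\Lambda(\fh).
\end{equation}
By Lemma~\ref{lem:init}(a), $Z$ is almost surely finite and $\E_1Z=\sum_i\KL^{\pi_i}(\fs\|\fh)=O(\nu L/\delta)$. The variable $Z+e^{-Z}$ is positive and exceeds $Z$, so Markov's inequality gives
\[
\Pr\nolimits_1(Z\ge\delta L/4)\le\frac{\E_1Z+1}{\delta L/4}=o(1).
\]
Since $\sqrt L\le\delta L/4$, Eq.~\eqref{eq:accept} implies acceptance whenever $Z<\delta L/4$.
\end{proof}

\paragraph{Step 3: Exploitation.}
By Lemma~\ref{lem:ident}(a), committing to a wrong decision costs at most $n\Rmax/n=\Rmax$ in expectation. By Lemma~\ref{lem:ident}(c), UCB is started with probability $o(1)$, so it costs $o(1)\cdot O(L)$. Step 1 costs $O(L/\ln L)$. Adding the bound of Lemma~\ref{lem:ident}(b) gives $\reg_{\fs,n}\le(\cost_{\fs}(w)+o(1))L$, which proves Theorem~\ref{thm:main}.\qed

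\begin{proof}[Proof of Corollary~\ref{cor:dm}]
A finite class falls under case (ii). For the other case, suppose $\KL^\pi(\fh\|\fs)=\infty$. Given any $\alpha$, a large enough $\epsilon$ allows $s=1/2$ in Condition~\ref{c1}, so $D^\pi_{1/2}(\fh\|\fs)\ge\alpha$. The two distributions are therefore mutually singular. This is impossible on $\init$ by Lemma~\ref{lem:init}(a), whose proof uses only Conditions~\ref{c1} and~\ref{c2}. Thus $\fh[\pi]\ll\fs[\pi]$ for all $\pi$ on $\init$, and case (iii) applies.
\end{proof}

\section{Limits of Planning with the KL Divergence}

The last proof shows that imposing Condition~\ref{c1} for large $\epsilon$ is a real restriction. It forces any two distributions $f[\pi],g[\pi]$ to be equivalent or mutually singular, which fails for tabular RL when transition probabilities may vanish. One would like to keep the conclusion of Corollary~\ref{cor:dm} with $\epsilon\in(0,1)$ only. This is not possible, so the provisos in cases (ii) and (iii) cannot simply be deleted.

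\begin{proposition}\label{prop:counter}
There is a class with two decisions and three observations that satisfies Conditions~\ref{c1}--\ref{c3}, and an instance $\fs$ in it, for which T2C has $\liminf_{n}\reg_{\fs,n}/\ln n>\C(\fs)$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. In the example, $\fh$ gives a tiny probability to an observation that is impossible under both the truth and the only alternative. The KL program then sees infinite information in a decision that provides none.

In the original analysis, the corresponding step is in the proof of Lemma~C.2(b). It applies Lemma~G.4 with the random $\fh$ in the role of a fixed instance, although the threshold in that lemma depends on $\iota(\fh)$. Planning with $T$ removes the problem, since case (i) uses Condition~\ref{c1} only at $\fs$.

\section{Conclusion}

We derived the regret bound for Test-to-Commit from the continuity of a power divergence and one uniform Chernoff bound. When the same divergence is used for planning, Conditions~\ref{c1} and~\ref{c2} suffice. Two questions remain.
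\begin{enumerate}
\item Can planning with $T$ shorten the non-asymptotic analysis of \citet{wagenmaker}, or weaken its tail assumptions?
\item For which structured classes can a single algorithm achieve Eq.~\eqref{eq:main} on every instance? \citet{ramdas} answers the analogous question for unstructured bandits.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Neither appendix is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:dm}. We write $\kl(x,y)$ for the KL divergence between Bernoulli distributions with means $x$ and $y$.

\paragraph{The class.}
Let $\Pi=\{1,2\}$. The observations are $(1,0,z)$, with rewards $(1,0,0)$ and the counting measure. The class consists of $g$ and the instances $f_\theta$ with $|\theta|\le1/8$, where
\begin{align*}
f_\theta[1]&=\big((\tfrac12+\theta)(1-\theta^2),\ (\tfrac12-\theta)(1-\theta^2),\ \theta^2\big),& f_\theta[2]&=(\tfrac14,\tfrac34,0),\\
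g[1]&=(\tfrac12,\tfrac12,0),& g[2]&=(\tfrac34,\tfrac14,0).
\end{align*}
Decision 1 is optimal for every $f_\theta$, and $\Lambda(f_\theta)=\{g\}$. Take $\fs=f_0$, so that $\C(\fs)=1/(4\,\kl(\frac14,\frac34))$.

\paragraph{The conditions.}
Condition~\ref{c2} holds because $\F$ is a bounded subset of $\mathbb R^6$. Condition~\ref{c3} follows from finiteness of the observation space and Pinsker's inequality.

For Condition~\ref{c1}, fix $f\in\F$ and let $\mu$ be its smallest positive probability. Let $p=f[\pi]$ and let $q$ be any distribution. Under $p$, put $X=\ln(p/q)$ and $Y=\min\{X,M\}$, where $M=(\alpha+1)/\mu^2$. Then $Y\ge\ln\mu\ge-1/\mu$, so $|Y|\le M$. Either $Y=X$ almost surely, or $Y=M$ with probability at least $\mu$. In the second case $\E Y\ge\mu M-1/\mu\ge\alpha$. So $\E Y\ge\min\{\KL(p\|q),\alpha\}$ in both cases, and Hoeffding's lemma gives
\[
D_{1-s}(p\|q)\ge-\frac1s\ln\E e^{-sY}\ge\min\{\KL(p\|q),\alpha\}-\frac{sM^2}{2}.
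\]
Hence Condition~\ref{c1} holds with $c_1=c_2=1$, $c_3=2$ and $\iota(f)=\mu^4/4$.

\paragraph{The regret.}
Suppose decision 1 yields $j$ ones in its $k=\lceil L/\ln L\rceil$ initial plays. The derivative of the log-likelihood at $\theta=0$ is $4j-2k$, which is nonzero with probability tending to $1$. By the law of large numbers, $g$ has smaller likelihood than $f_0$ with probability tending to $1$. So with probability tending to $1$, $\fh=f_\theta$ for some $\theta\ne0$.

On this event $\KL^1(\fh\|g)=\infty$. The vector $(1,0)$ is feasible and has cost zero, so every minimizer has $\hat w_2=0$. Decision 2 therefore contributes at most $\lceil\delta L\rceil\ln3=o(L)$ to $S(\fh,g)$. Since $g[1]=\fs[1]$, Markov's inequality shows that decision 1 contributes more than $L/2$ with probability at most $e^{-L/2}$. Hence T2C starts UCB with probability tending to $1$, with at least $n/2$ rounds left.

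By \citet{lai}, a policy whose regret is $o(n^a)$ for every $a>0$ on every two-armed Bernoulli bandit plays the worse arm at least $(1-o(1))\ln n/\kl(\frac14,\frac12)$ times in expectation when the means are $(\frac12,\frac14)$. This applies to UCB, and so
\[
\liminf_{n\to\infty}\frac{\reg_{\fs,n}}{\ln n}\ge\frac1{4\,\kl(\frac14,\frac12)}>\frac1{4\,\kl(\frac14,\frac34)}=\C(\fs).\qquad\qed
\]

\section{Comparison with Lower Bounds}\label{app:lower}

An algorithm is consistent if its regret is $o(n^a)$ for every $a>0$ on every instance. The lower bound of \citet{graves} for such algorithms uses only the alternatives that agree with $f$ on $\pi^\star(f)$. Eq.~\eqref{eq:main} matches it whenever discarding the other constraints leaves $\C(f)$ unchanged. Theorem~3.2 of \citet{dong} states that $\C(f)$ is always a lower bound, but some such hypothesis is needed. The following example is in the spirit of the ambiguous cases of \citet{munos}.

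Consider Bernoulli bandits with means $f=(\frac12,\frac14)$ and $g_x=(x,\frac34)$ for $\frac12<x\le\frac23$. Letting $x\downarrow\frac12$ shows that $\C(f)=1/(4\,\kl(\frac14,\frac34))>0$. Play decision 1 until the first time $t$ at which its empirical mean differs from $\frac12$ by more than $\sqrt{L/t}$, and then start UCB.

Under $f$, Hoeffding's inequality and a union bound show that the switch has probability at most $2/n$, so the regret is bounded. Under $g_x$, the switch occurs by time $\lceil4L/(x-\frac12)^2\rceil$ except with probability at most $n^{-2}$, so the regret is $O(L)$. This algorithm is consistent and has regret $o(\ln n)$ on $f$.

\end{document}
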